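\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\large\bf A Floquet theorem for evolution systems of measures of linear hybrid stochastic systems, with an application to sampled feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}\ \ \
We ask how many evolution systems of measures a hybrid stochastic system has when no tightness, periodicity or moment condition is imposed on them. We first prove a Floquet theorem for linear recursions in $\R^n$ whose random matrices are modulated by a finite Markov chain with positive transition probabilities. Every evolution system consists of the laws of $LT^kc$, where $L$ is one fixed random matrix, $T$ is deterministic and $c$ is an independent vector, determined in law up to a compact group. Under a logarithmic moment and a support condition, we then identify $T$ and the group. As an application, we classify all evolution systems of measures of a hybrid stochastic differential equation with feedback based on discrete-time observations, and give a necessary and sufficient condition for uniqueness. Here the coefficients are linear up to bounded Lipschitz terms, the switching rates are positive, the closed loop is dissipative, and the observation interval is small or zero. Examples show that arbitrarily fast sampling can restore uniqueness, and that it can destroy it.

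{\bf Keywords.} Markovian switching; Discrete-time observations; Evolution system of measures; Entrance law; Products of random matrices; Uniqueness.

\section{Introduction}

Evolution systems of measures play the role of invariant measures for non-autonomous stochastic equations; see \cite{DR,CDS,FQZ}. They are the probability entrance laws of \cite{Cox,Dyn} with time set $\R$. Their uniqueness is usually proved within a restricted class, such as the periodic families or those obeying a moment bound. Some restriction is needed in general. For $du=-u\,dt+dW$, the Gaussian laws $N(ce^{-t},\frac12)$ form an evolution system for every $c\in\R$.

Feedback control of hybrid equations based on discrete-time state observations was introduced by Mao \cite{Mao}, and was used in \cite{LLLM} to obtain stability in distribution. Li, Lin and Pu \cite{LLP} regarded the controlled equation as a system with a periodic delay. Using \cite{LLP2}, they showed that it has exactly one \emph{periodic} evolution system of measures when the observation interval $\rho$ is small. They also studied its limit as $\rho\to0$. Are there other evolution systems, and does the answer depend on the sampling?

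The whole set of evolution systems has been studied in several neighbouring situations. Ornstein--Uhlenbeck processes, whose linear part is deterministic, are treated in \cite{GL,RR}. Recursions on compact groups are treated in \cite{Csi,Yor,AUY,HY}, and on distal groups in \cite{Raja}. For a random linear part, the \emph{stationary} measures were classified by Bougerol \cite{Bou} and by Bougerol and Picard \cite{BP}; see \cite{AS} for the projective version. We know of no earlier classification of the non-stationary evolution systems for a general random linear part, even for independent identically distributed matrices. This is the case that switching and multiplicative noise produce. The difficulty is that nothing is known in advance about the size of the measures near $t=-\infty$.

We give such a classification here. For a Markov modulated linear recursion in $\R^n$, we show that every solution on $\Z$ has, in law, the form
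\[
X_k=L_kT^kc ,
\]
where $(L_k)$ is a stationary sequence of $n\times p$ matrices, $p\le n$, the matrix $T$ is deterministic, and $c$ is independent of $(L_k)$ and of the noise. The extremal evolution systems are indexed by the orbits of a compact group $K$ in $\R^p$ (Theorem \ref{Tfl}). The matrices need not be invertible, irreducible or integrable. Under a logarithmic moment and a support condition, we compute $p$, $T$ and $K$ from the support of the matrices and their Lyapunov exponents (Theorem \ref{Tid}). Roughly speaking, mass can come in from infinity only along a subquotient on which lengths change at a non-random rate, and this rate must strictly exceed the exponent of the subspace below it. We then transfer the classification to the controlled equation under assumptions $(A_1)$ and $(A_2)$ below, for small $\rho$ and for $\rho=0$ (Theorems \ref{Tcl} and \ref{Tun}). General delay functions and unbounded nonlinear terms are not treated.

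Some of our tools are borrowed. The comparison of two conditionally independent solutions is familiar from the work on Tsirelson's equation \cite{AUY,HY}, and cosets of compact subgroups appear in \cite{Csi,Raja}. The filtration by Lyapunov exponents comes from \cite{FK,Hen}. Lemma \ref{Lst} is a Markov modulated form of a part of Bougerol's result, and its proof starts from the martingale method of \cite{Fur,GR}. What reduces the non-stationary problem to the stationary one is the construction of a maximal matrix solution, on which the time shift has to act by a constant matrix.

In what follows $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\mathcal P(X)$ is the set of Borel probability measures on $X$. Let $W=(W_1,\dots,W_m)$ be a two-sided Wiener process. Let $r(t)$ be an independent Markov chain on $S=\{1,\dots,N\}$ with generator $(r_{ij})$, where, as in \cite{LLP}, $r_{ij}>0$ for $i\ne j$. The controlled equation in $\R^n$ is
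\begin{equation}\label{eq}
du(t)=\big(h(r(t),u(t))+A_{r(t)}u([t/\rho]\rho)\big)dt+\sigma(r(t),u(t))\,dW(t),
\end{equation}
where $A_j\in\R^{n\times n}$, $0<\rho\le1$, and $[\cdot]$ rounds down. We also allow $\rho=0$, in which case $u([t/\rho]\rho)$ means $u(t)$. We make two assumptions.

$(A_1)$ There are matrices $F_j,G_{jl}$ such that $h(j,x)-F_jx$ and $\sigma_l(j,x)-G_{jl}x$ are bounded and Lipschitz in $x$, where $\sigma_l$ is the $l$th column of $\sigma$.

$(A_2)$ There are $\beta>0$ and symmetric positive definite matrices $Q_j$ such that, for all $j\in S$ and $x,y\in\R^n$, with $z=x-y$ and $\delta_l=\sigma_l(j,x)-\sigma_l(j,y)$,
\[
2z^\top Q_j\big(h(j,x)-h(j,y)+A_jz\big)+\sum_l\delta_l^\top Q_j\delta_l+\sum_ir_{ji}z^\top Q_iz\le-\beta|z|^2 .
\]

Condition $(A_2)$ is the dissipativity condition of \cite{LLP}. Let $u_t$ be the segment of $u$ on $[t-\rho,t]$. Then $(u_t,r(t))$ is a Markov process on $H=C([-\rho,0],\R^n)\times S$, with transition operators $P_{s,t}$. An \emph{evolution system of measures} is any family $(\mu_t)_{t\in\R}$ in $\mathcal P(H)$ such that $P^*_{s,t}\mu_s=\mu_t$ for $s\le t$.

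Section 2 contains the Floquet theorem. Section 3 identifies its ingredients and gives the criterion for uniqueness. Section 4 applies both to \eqref{eq}.

\section{Structure of evolution systems of measures}

Let $\Xi$ be a Polish space, $\mathsf r:\Xi\to S$ a Borel map, and $\mathsf P_1,\dots,\mathsf P_N\in\mathcal P(\Xi)$. Throughout Sections 2 and 3 we assume
\begin{equation}\label{pos}
\mathsf P_i(\mathsf r=j)>0\qquad\text{for all }i,j\in S .
\end{equation}
Independent identically distributed noise is the case $N=1$. Given a finite-dimensional space $E$ and a Borel map $\Psi:\Xi\times E\to E$, consider
\begin{equation}\label{rec}
X_k=\Psi(\omega_k,X_{k-1}),\qquad r_k=\mathsf r(\omega_k),\qquad k\in\Z .
\end{equation}

\begin{defn}
A \emph{solution} is a process $(\omega_k,X_k)_{k\in\Z}$, on some probability space, that satisfies \eqref{rec} and for which the conditional law of $\omega_{k+1}$ given $\G^X_k=\sigma(\omega_l,X_l:l\le k)$ is $\mathsf P_{r_k}$. Its \emph{remote past} is $\G^X_{-\infty}=\bigcap_k\G^X_k$. The solution is \emph{pure} if its remote past is trivial.
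\end{defn}

We often write $X$ for $(\omega,X)$. For a solution, $(X_k,r_k)$ is a Markov chain, and its laws $\nu_k$ form an evolution system for the transition kernel of this chain. Conversely, by Kolmogorov's extension theorem, each evolution system $(\nu_k)_{k\in\Z}$ comes from a solution, which is unique in law. This correspondence is affine. By \eqref{pos} and the convergence theorem for finite chains, $\omega$ has the same law in all solutions. It is stationary with trivial remote past, and hence ergodic.

Given this law of $\omega$, the condition in the definition says that the conditional law of $(X_l)_{l\le k}$ given $\omega$ depends only on $(\omega_l)_{l\le k}$. Therefore, if two solutions $X,Y$ are realized with the same $\omega$ and are conditionally independent given $\omega$, then $(X,Y)$ is a solution of the paired recursion. We call it the \emph{joining} of $X$ and $Y$. The next lemma is standard (compare \cite{Dyn}).

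\begin{lem}\label{Lpure}
(i) If $X$ is pure, the remote past of the joining $(X,Y)$ is independent of $(\omega,X)$.

(ii) A solution conditioned on a non-null event of its remote past is a solution. The law of any solution is a mixture of laws of pure solutions.
\end{lem}

\begin{proof}
Let $f$ be a bounded function of finitely many coordinates of $(\omega,X)$. For all sufficiently negative $k$,
\begin{equation}\label{mk}
\E[f\mid\G_k^{(X,Y)}]=\E[f\mid\G_k^X]=f_k(X_k,r_k),
\end{equation}
where the function $f_k$ is the same for all solutions. If $X$ is pure, the middle term tends to $\E f$ as $k\to-\infty$. This gives (i).

The first claim of (ii) holds because the event belongs to every $\G^X_k$. Being a solution amounts to countably many linear identities for the law. Hence almost every regular conditional law $P^z$ given $\G^X_{-\infty}$ is a solution. By \eqref{mk}, $f_k(X_k,r_k)$ converges almost surely to a $\G^X_{-\infty}$-measurable limit. For almost every $z$ this limit is constant $P^z$-almost surely. Let $f$ run through the indicators of a countable generating algebra of cylinder sets, and apply \eqref{mk} under $P^z$. We see that almost every $P^z$ is pure.
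\end{proof}

Now let $M:\Xi\to\R^{n\times n}$ be any Borel map, and consider
\begin{equation}\label{lin}
X_k=M_kX_{k-1},\qquad M_k=M(\omega_k).
\end{equation}
Write $\Pi_{k,l}=M_k\cdots M_{l+1}$ for $l\le k$. A \emph{matrix solution} is a solution $\Phi$ of \eqref{lin} with values in $\R^{n\times p}$, for some $p\ge0$. The kernels $\ker\Phi_k$ increase with $k$. Hence $\mathcal N(\Phi)=\bigcap_k\ker\Phi_k$ is measurable with respect to the remote past, and it equals $\ker\Phi_k$ for all sufficiently negative $k$. We call $\Phi$ \emph{free} if $\mathcal N(\Phi)=\{0\}$ almost surely. For a law $\kappa$ on $GL_p(\R)$, we write $\Phi\kappa$ for its image under $g\mapsto(\Phi_kg)_{k\in\Z}$. This map is injective when $\Phi$ is free.

\begin{thm}\label{Tfl}
There are an integer $0\le p\le n$, a compact group $K\subset GL_p(\R)$, a matrix $T\in GL_p(\R)$ with $TK=KT$, and a stationary process $(\omega_k,L_k)$ such that $\Phi_k=L_kT^k$ is a pure and free matrix solution of \eqref{lin} with the following properties.

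(i) The conditional law of $\Phi$ given $\omega$ is almost surely $\Phi\kappa$, where $\kappa$ is the Haar probability measure of $K$.

(ii) In law, the solutions of \eqref{lin} are exactly the processes $L_kT^kc$, where $c$ is a random vector in $\R^p$ independent of $(\omega,L)$. Thus the evolution systems are exactly the families
\[
\nu_k=\operatorname{Law}(L_0T^kc,\,r_0),\qquad k\in\Z .
\]

(iii) Two such vectors give the same evolution system if and only if their $K$-orbits have the same law. Hence the set of evolution systems is affinely isomorphic to $\mathcal P(\R^p/K)$.
\end{thm}

\begin{proof}
\emph{Step 1: a maximal solution.} A free matrix solution has at most $n$ columns, since $\Phi_k$ is injective for very negative $k$. Let $p\ge0$ be the largest possible number of columns. By Lemma \ref{Lpure}(ii) there is a pure and free solution $\Phi$ with $p$ columns.

Let $X$ be any solution in $\R^n$, and join it with $\Phi$. Then $[\Phi,X]$ is a matrix solution with $p+1$ columns. The event $\mathcal N([\Phi,X])=\{0\}$ lies in its remote past. It is null, since conditioning on it would otherwise give a free solution with $p+1$ columns. As $\Phi$ is free, there is therefore almost surely a unique $c\in\R^p$ such that
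\begin{equation}\label{coef}
X_k=\Phi_kc\qquad\text{for all }k .
\end{equation}
For every $l$, this vector is determined by $(\Phi_k,X_k)_{k\le l}$. So it is measurable with respect to the remote past of the joining. By Lemma \ref{Lpure}(i), it is independent of $(\omega,\Phi)$. Conversely, $\Phi c$ is a solution whenever $c$ is independent of $(\omega,\Phi)$.

\emph{Step 2: the group.} Let $\Lambda_\omega$ be the conditional law of $\Phi$ given $\omega$, and join $\Phi$ with a copy $\Phi'$. The argument of Step 1, applied to the columns of $\Phi'$, gives $\Phi'=\Phi g$ with $g$ independent of $(\omega,\Phi)$. The matrix $g$ is invertible because $\Phi'$ is free. Let $\kappa$ be its law.

The conditional law of $\Phi'$ given $(\omega,\Phi)$ equals both $\Lambda_\omega$ and $\Phi\kappa$. So $\Lambda_\omega=\Phi\kappa$ almost surely, and likewise $\Lambda_\omega=\Phi'\kappa=\Phi g\kappa$. By freeness, $g\kappa=\kappa$ almost surely. Thus $\kappa$ is carried by the closed group
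\[
K=\{a\in GL_p(\R):a\kappa=\kappa\}.
\]
If $C\subset GL_p(\R)$ is compact and $\kappa(C)>\frac12$, then $K\subset CC^{-1}$. Hence $K$ is compact and $\kappa$ is its Haar measure. This proves (i). In particular,
\begin{equation}\label{inv}
(\omega,\Phi a)\overset{d}{=}(\omega,\Phi)\qquad\text{for every }a\in K .
\end{equation}

\emph{Step 3: the shift.} Let $(\omega,\widetilde\Phi)$ have the law of $(\omega_{k+1},\Phi_{k+1})_{k\in\Z}$. It is a free solution, and by (i) its conditional law given $\omega$ is $\widetilde\Lambda_\omega=\widetilde\Phi\kappa$. Join it with $\Phi$. Then $\widetilde\Phi=\Phi g'$, where $g'$ is invertible and independent of $(\omega,\Phi)$. If $\kappa'$ is the law of $g'$, then as before
\[
\Phi\kappa'=\widetilde\Lambda_\omega=\Phi g'\kappa\qquad\text{almost surely.}
\]
Hence $\kappa'=T\kappa$ for some deterministic $T\in GL_p(\R)$. By \eqref{inv}, the identity $\Phi\kappa'=\widetilde\Lambda_\omega$ also holds with $\Phi a$ in place of $\Phi$, for each $a\in K$. So $a\kappa'=\kappa'$, which gives $T^{-1}KT\subset K$. These two compact Lie groups have the same dimension and the same number of components, so they are equal.

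It follows that $g'\in KT$ almost surely, and \eqref{inv} gives
\[
(\omega_{k+1},\Phi_{k+1})_{k\in\Z}\overset d=(\omega_k,\Phi_kT)_{k\in\Z}.
\]
Therefore $(\omega_k,L_k)$ is stationary, where $L_k=\Phi_kT^{-k}$. Together with Step 1 this proves (ii).

\emph{Step 4: the parameter.} By \eqref{inv}, the law of $(\omega,\Phi c)$ depends only on the law of the orbit $Kc$. For the converse, take $c$ independent of $(\omega,\Phi,\Phi')$ in Step 2, and put $X=\Phi'c$. Then $(\Phi,X)$ is the joining of $\Phi$ and $X$, so its law is determined by the law of $(\omega,X)$. The coefficient in \eqref{coef} is now $gc$. So the law of $(\omega,X)$ determines that of $Kgc=Kc$. This proves (iii).
\end{proof}

\section{Identification and uniqueness}

We now compute $p$, $T$ and $K$ under the following conditions.

$(B_1)$ $\E\log^+\|M_0\|<\infty$.

$(B_2)$ The support $\Sigma$ of the law of $M_1$ given $r_0=i$, $r_1=j$ does not depend on $(i,j)$, and the invertible elements of $\Sigma$ are dense in $\Sigma$.

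Condition $(B_2)$ always holds for independent identically distributed invertible matrices. A subspace is \emph{invariant} if every $M\in\Sigma$ maps it into itself. A \emph{subquotient} is a quotient of two nested invariant subspaces. Its top Lyapunov exponent is, by the subadditive ergodic theorem,
\[
\gamma(Z)=\lim_{k\to\infty}\frac1k\log\big\|\Pi_{0,-k}|_Z\big\|
=\inf_{k\ge1}\frac1k\E\log\big\|\Pi_{0,-k}|_Z\big\|\qquad\text{almost surely},
\]
with $\gamma(\{0\})=-\infty$. For invariant $U\subset Z$ we have
\begin{equation}\label{max}
\gamma(Z)=\max\{\gamma(U),\gamma(Z/U)\}
\end{equation}
(see \cite{FK,Hen}). Indeed, a change of basis multiplies the off-diagonal block by any $\varepsilon>0$, and one lets $\varepsilon\to0$ and then $k\to\infty$ in the expectation above. We also use \cite[Lemma 3.4]{BP}: for a stationary ergodic sequence of matrices with $\E\log^+\|M_0\|<\infty$, if $M_0M_{-1}\cdots M_{-k}\to0$ almost surely, then the top exponent is strictly negative.

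By \eqref{max}, for each $\lambda\in\R$ there is a largest invariant subspace $U_\lambda\subset\R^n$ with $\gamma(U_\lambda)<\lambda$. Moreover, every nonzero invariant subspace of $\R^n/U_\lambda$ has exponent at least $\lambda$.

\begin{defn}
A subquotient $Z$ is \emph{$\lambda$-conformal} if it has an inner product in which $|Mz|=e^\lambda|z|$ for all $M\in\Sigma$ and $z\in Z$. It is \emph{$\lambda$-rigid} if all $M|_Z$, $M\in\Sigma$, lie in one coset $T'K'=K'T'$, where $K'\subset GL(Z)$ is a compact group and all eigenvalues of $T'$ have modulus $e^\lambda$.
\end{defn}

A $\lambda$-conformal subquotient is $\lambda$-rigid, and a nonzero $\lambda$-rigid one has exponent $\lambda$. We first treat stationary solutions.

\begin{lem}\label{Lst}
Suppose a linear recursion on $E$ satisfies $(B_1)$ and $(B_2)$, and every nonzero invariant subspace has exponent at least $0$. If $(\omega,Y)$ is a stationary solution, then the linear span of the support of $Y_0$ is invariant and $0$-conformal.
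\end{lem}

\begin{proof}
Let $\nu^j$ be the law of $Y_0$ given $r_0=j$. Given $(r_0,r_1)$, the variables $Y_0$ and $M_1$ are independent. So $\supp\nu^j$ is the closure of $\bigcup_i\Sigma\supp\nu^i$. This set $D$ does not depend on $j$, and $\Sigma D\subset D$. We may thus assume that $D$ spans $E$. Let $\Sigma^*$ be the semigroup generated by $\Sigma$ and the identity.

\emph{Step 1: $\Sigma^*$ is bounded.} The $\sigma$-fields
\begin{equation}\label{Hk}
\mathcal H_k=\sigma(r_{-k},\omega_{-k+1},\dots,\omega_0),\qquad k\ge0,
\end{equation}
increase. The conditional law of $Y_0$ given $\mathcal H_k$ is $\Pi_{0,-k}\nu^{r_{-k}}$. By martingale convergence, these laws almost surely converge weakly to a probability measure. This forces $\sup_k\|\Pi_{0,-k}\|<\infty$. Otherwise, along a subsequence, the norms tend to infinity, $r_{-k}=j$, and $\Pi_{0,-k}/\|\Pi_{0,-k}\|\to\pi\ne0$. The positive mass $\nu^j(E\setminus\ker\pi)$ would then escape to infinity.

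Let $\mathcal L$ be the random compact set of limit points of $\Pi_{0,-k}$. If an open set $O'$ meets $\Sigma$, then $P(M_{-k}\in O'\mid\mathcal H_k)$ is bounded below by a positive constant. Let $O$ be another open set. By L\'evy's conditional Borel--Cantelli lemma, almost surely on the event that $\Pi_{0,-k}\in O$ infinitely often, we have $(\Pi_{0,-k},M_{-k})\in O\times O'$ infinitely often. Taking $O,O'$ in a countable base, we obtain $\mathcal L\Sigma^*\subset\mathcal L$ almost surely.

Let $U$ be the common kernel of all linear forms $f$ with $\sup_{s\in\Sigma^*}\|f\circ s\|<\infty$. It is invariant. For $\pi\in\mathcal L$, every coordinate of $\pi$ is such a form, so $\pi|_U=0$. Hence $\Pi_{0,-k}|_U\to0$ almost surely, and $\gamma(U)<0$. By hypothesis $U=\{0\}$, which means that $\Sigma^*$ is bounded.

\emph{Step 2: the inner product.} Let $q_j(x)$ be the limit, along a common subsequence, of the Ces\`aro means of the bounded sequence of quadratic forms $\E[\,|\Pi_{k,0}x|^2\mid r_0=j]$. Then
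\begin{equation}\label{harm}
q_i(x)=\E[\,q_{r_1}(M_1x)\mid r_0=i].
\end{equation}
If $q_i(x)=0$ for one $i$, then $q_j(Mx)=0$ for all $j$ and all $M\in\Sigma$, and hence $q_{i'}(x)=0$ for all $i'$. So the $q_j$ have the same null space $U'$, which is invariant. By the definition of $q_j$, we have $\E\|\Pi_{k,0}|_{U'}\|^2<1$ for some $k\ge1$. Thus $\gamma(U')<0$ and $U'=\{0\}$.

Put $v_k=q_{r_k}(Y_k)$. By \eqref{harm}, $\E[v_1\mid\G_0^Y]=v_0$, while $v_1$ and $v_0$ have the same law. The equality case of Jensen's inequality for the bounded strictly concave function $v/(1+v)$ gives $v_1=v_0$ almost surely. In particular $q_1(Mx)=q_1(x)$ for $x\in D$ and $M\in\Sigma$.

Let $\mathcal Q$ be the affine space of quadratic forms that agree with $q_1$ on $D$. Since $\Sigma D\subset D$, the map $q\mapsto q\circ M$ sends $\mathcal Q$ into itself for $M\in\Sigma$. If $M$ is invertible, this map is injective, hence onto. So the whole group generated by the invertible elements of $\Sigma$ preserves $\mathcal Q$. As $q_1$ is positive definite and $D$ spans $E$, this group is bounded. It therefore preserves an inner product. By density, so does $\Sigma$.
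\end{proof}

\begin{thm}\label{Tid}
Suppose $(B_1)$ and $(B_2)$ hold. For each $\lambda\in\R$, the space $\R^n/U_\lambda$ has a largest $\lambda$-rigid invariant subspace $R_\lambda$. Let $R=\bigoplus_\lambda R_\lambda$, let $M_R$ be the action of $M\in\Sigma$ on $R$, and fix one such map $\Theta=M^\circ_R$. Then the space $\R^p$ of Theorem \ref{Tfl} can be identified with $R$ in such a way that $KT=K\Theta$ and $K$ is the closed group generated by
\begin{equation}\label{gen}
\Theta^kM_R\Theta^{-k-1},\qquad M\in\Sigma,\quad k\in\Z .
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: a stationary recursion.} Write $\R^p=\bigoplus_\lambda V_\lambda$, where $V_\lambda$ is the spectral subspace of $T$ for the eigenvalues of modulus $e^\lambda$. For $g\in K$ the matrices $T^kgT^{-k}$, $k\in\Z$, are bounded, so $g$ preserves each $V_\lambda$. Let
\[
E=\bigoplus_\lambda\operatorname{Hom}(V_\lambda,\R^n/U_\lambda),\qquad
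\bar L_k=\bigoplus_\lambda\big(L_k|_{V_\lambda}\bmod U_\lambda\big).
\]
Then $\bar L$ is a stationary solution of $\bar L_k=M_k\bar L_{k-1}T^{-1}$. This linear recursion on $E$ inherits $(B_1)$ and $(B_2)$.

Let $E'\subset E$ be nonzero and invariant, and choose $\lambda$ for which its projection $E'_\lambda$ to the corresponding summand is nonzero. The ranges of the maps $\ell\in E'_\lambda$ span a nonzero invariant subspace $Z$ of $\R^n/U_\lambda$. From $\Pi_{0,-k}\ell c=(\Pi_{0,-k}\ell T^{-k})T^kc$ we get
\[
\lambda\le\gamma(Z)\le\gamma(E')+\lambda .
\]
So Lemma \ref{Lst} applies. The maps $\ell\mapsto M\ell T^{-1}$, $M\in\Sigma$, are isometries of the span of the support of $\bar L_0$, for a suitable inner product.

\emph{Step 2: the orbit $\bar L_0K$ is deterministic.} The norm $|\bar L_k|$ does not depend on $k$, so it is constant by purity. Fix $d\ge1$, and put
\[
\xi_k=\E[\bar L_k^{\otimes d}\mid\omega],\qquad v(j)=\E[\xi_0\mid r_0=j].
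\]
The variable $\xi_k$ is a function of $(\omega_l)_{l\le k}$, and $\xi_k=O(M_k)\xi_{k-1}$, where $O(M)$ is the $d$th tensor power of the isometry above. With $\mathcal H_k$ as in \eqref{Hk},
\[
\E[\xi_0\mid\mathcal H_k]=O(M_0)\cdots O(M_{-k+1})\,v(r_{-k}).
\]
Letting $k\to\infty$ gives $\E|\xi_0|^2=\E|v(r_0)|^2$, so $\xi_0=v(r_0)$. By $(B_2)$, $v(j)=O(M)v(i)$ for all $i,j$ and $M\in\Sigma$. Hence $v$ is constant.

Thus all conditional moments of the bounded variable $\bar L_0$ given $\omega$ are deterministic, and so is its conditional law. By Theorem \ref{Tfl}(i), that law is uniform on $\bar L_0K$. Therefore $\bar L_kK=JK$ almost surely, for all $k$ and some deterministic $J\in E$. The recursion gives $JK=M_1JKT^{-1}$ almost surely, and hence
\begin{equation}\label{int}
MJ\in JKT\qquad\text{for all }M\in\Sigma .
\end{equation}

\emph{Step 3: $J$ is injective.} By \eqref{int}, each $M\in\Sigma$ maps $Z_\lambda=J(V_\lambda)$ onto itself. Put $\bar\Phi_k=\bar L_kT^k$. Since $\bar\Phi_k=M_k\bar\Phi_{k-1}$, the kernel of $\bar\Phi_k|_{V_\lambda}$ does not depend on $k$. It is deterministic by purity. If $c$ lies in this kernel, then $\Phi_lc\in U_\lambda$ for all $l$, and
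\[
|\Phi_kc|\le\big\|\Pi_{k,l}|_{U_\lambda}\big\|\,\|L_l\|\,|T^lc|,\qquad l\le k .
\]
As $l\to-\infty$ the right side tends to $0$ in probability, because $\gamma(U_\lambda)<\lambda$, $c\in V_\lambda$, and $L$ is stationary. So $\Phi c=0$, and $c=0$ by freeness.

We identify $V_\lambda$ with $Z_\lambda$ through $J$. Then \eqref{int} says that $\Sigma$ acts on $\bigoplus Z_\lambda$ by elements of $KT$. In particular $Z_\lambda$ is $\lambda$-rigid.

\emph{Step 4: $Z_\lambda$ is the largest.} Let $\lambda\in\R$, let $Z'\subset\R^n/U_\lambda$ be $\lambda$-rigid with coset $T'K'$, and let $z\in Z'$. Every $M\in\Sigma$ maps the uniform law on $T'^kK'z$ to the uniform law on $T'^{k+1}K'z$. So there is a solution $Y$ in $Z'$ such that $Y_k$ has the first of these laws and is independent of $r_k$. Choose a linear section $\iota:Z'\to\R^n$ of the quotient map, and put
\[
\Delta_l=\iota Y_l-M_l\,\iota Y_{l-1}\in U_\lambda,\qquad
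X_k=\iota Y_k-\sum_{l\le k}\Pi_{k,l}\Delta_l .
\]
By $(B_1)$, $|\Delta_l|\le e^{\lambda l+o(|l|)}$ almost surely as $l\to-\infty$. Since $\gamma(U_\lambda)<\lambda$, the series converges almost surely. Direct substitution shows that $X$ is a solution of \eqref{lin}, and $X_k\bmod U_\lambda=Y_k$.

Join $X$ with $\Phi$, and write $X=\Phi c$ with $c=\sum c_{\lambda'}$, $c_{\lambda'}\in V_{\lambda'}$. By \eqref{max}, the preimage in $\R^n$ of a $\lambda'$-rigid subspace of $\R^n/U_{\lambda'}$ lies in $U_{\lambda''}$ for all $\lambda''>\lambda'$. Suppose that the largest $\lambda''$ with $c_{\lambda''}\neq0$ exceeds $\lambda$. Reducing $X_0=L_0c$ modulo $U_{\lambda''}$ then gives $\bar L_0c_{\lambda''}=0$, contrary to Step 3. So there is no such component. Reducing modulo $U_\lambda$ now gives $Y_0=\bar L_0c_\lambda\in Z_\lambda$ almost surely. Since $z$ is in the support of $Y_0$, we get $z\in Z_\lambda$. Thus $R_\lambda$ exists and equals $Z_\lambda$.

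\emph{Step 5: the group.} By Step 3, $KT=K\Theta$, and $K$ contains the closed group $K_0$ generated by \eqref{gen}. The coset $K_0\Theta^{-k}\bar\Phi_k$ does not depend on $k$, so it is deterministic by purity. Thus $\bar\Phi_0$, which is uniform on $K$, lies in a single coset of $K_0$. Hence $K=K_0$.
\end{proof}

\begin{cor}\label{Cun}
Suppose $(B_1)$ and $(B_2)$ hold. Then \eqref{lin} has a nonzero solution if and only if there are invariant subspaces $U\subsetneq U'$ and a real number $\lambda>\gamma(U)$ such that $U'/U$ is $\lambda$-conformal.
\end{cor}

\begin{proof}
By Theorems \ref{Tfl} and \ref{Tid}, a nonzero solution exists if and only if some $R_\lambda$ is nonzero. In that case let
\[
Z=\{z\in R_\lambda:\ \sup_{k\in\Z}e^{-\lambda k}|T^kz|<\infty\}.
\]
It contains the real and imaginary parts of the eigenvectors of $T|_{R_\lambda}$, so it is nonzero. It is preserved by $T$, and by $K$ because $TK=KT$. The group $\{e^{-\lambda k}T^kg:k\in\Z,\ g\in K\}$ is bounded on $Z$, so $Z$ is $\lambda$-conformal. Take $U=U_\lambda$, and let $U'$ be the preimage of $Z$.

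Conversely, given $U$ and $U'$, we have $U\subset U_\lambda$ and $\gamma(U')=\lambda$. So the image of $U'$ in $\R^n/U_\lambda$ is a nonzero quotient of $U'/U$. It is $\lambda$-conformal, and hence $R_\lambda\ne\{0\}$.
\end{proof}

\section{Application}

We return to \eqref{eq}. Its \emph{linear part} is the equation obtained by replacing $h(j,x)$ with $F_jx$ and $\sigma_l(j,x)$ with $G_{jl}x$. Put
\[
\widetilde F_j=F_j-\tfrac12\sum_lG_{jl}^2,\qquad B_j=\widetilde F_j+A_j .
\]
Let $\tau=\rho$ if $\rho>0$. If $\rho=0$, fix $\tau>0$ with $\tau\max_j\|B_j\|<\log2$. Let $\omega_k$ consist of the path of $r$ and the increments of $W$ on $[(k-1)\tau,k\tau]$, so that $r_k=r(k\tau)$ and \eqref{pos} holds. Then $X_k=u(k\tau)$ satisfies a recursion \eqref{rec}, and the linear part gives a recursion \eqref{lin}.

An evolution system $(\mu_t)$ of \eqref{eq} gives one of \eqref{rec}: let $\nu_k$ be the image of $\mu_{k\tau}$ under $(\xi,j)\mapsto(\xi(0),j)$. This map is an affine bijection. Indeed, after time $k\tau$ the solution depends on its past only through $(u(k\tau),r(k\tau))$. So for $t\ge(k+1)\tau$, the measure $\mu_t$ must be the law of $(u_t,r(t))$ started from $\nu_k$ at time $k\tau$. By the Markov property, this prescription defines an evolution system of \eqref{eq} for every evolution system $(\nu_k)$.

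For $\rho>0$, let $\Sigma_\rho$ be the closure of the set of matrices
\begin{equation}\label{Sig}
\begin{pmatrix}I&0\end{pmatrix}\prod_{i=1}^d
\exp\begin{pmatrix}t_i\widetilde F_{j_i}+\sum_lw_{il}G_{j_il}&t_iA_{j_i}\\0&0\end{pmatrix}
\begin{pmatrix}I\\I\end{pmatrix},
\end{equation}
where $d\ge1$, $j_i\in S$, $w_{il}\in\R$, $t_i\ge0$ and $\sum t_i=\tau$. Let $\Sigma_0$ be the closure of the set of products $\prod_i\exp(t_iB_{j_i}+\sum_lw_{il}G_{j_il})$ with the same parameters.

\begin{lem}\label{Lsup}
For $\rho=0$ and for all sufficiently small $\rho>0$, the linear part satisfies $(B_1)$ and $(B_2)$ with $\Sigma=\Sigma_\rho$. The set $\Sigma_\rho$ is connected.
\end{lem}

\begin{proof}
Condition $(B_1)$ holds since $\E\|M_1\|^2<\infty$. We use the support theorem \cite{SV,GP} in the following form. If $dZ=FZ\,dt+\sum_lG_lZ\circ dW_l$ and $Z(0)=I$, then the support of $Z(t)$ is the closure of the set of products $\prod_i\exp(t_iF+\sum_lw_{il}G_l)$ with $t_i>0$ and $\sum t_i=t$.

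For the linear part on $[0,\rho]$, the pair $(u(t),u(0))$ solves such an equation between the jumps of $r$, with the block matrices in \eqref{Sig}. For $\rho=0$, so does $u(t)$ itself. Hence $M_1\in\Sigma_\rho$ almost surely.

Conversely, let $O$ be an open neighbourhood of one of the defining products with all $t_i>0$. Given the corresponding path of $r$, the event $M_1\in O$ has positive probability. The conditional law of $M_1$ is weakly continuous in the holding times. So the probability stays positive if we change these times slightly and, where needed, add short initial and final visits to prescribed states. Such paths have positive probability because all switching rates are positive. Thus the support in $(B_2)$ is $\Sigma_\rho$.

Finally, given one of the defining products $M$, multiply all its $t_i$ and $w_{il}$ by $s\in[0,1]$, and add a factor with state $1$, time $(1-s)\tau$ and $w=0$. This gives an analytic path $M(s)$ in $\Sigma_\rho$ with $M(1)=M$. Its starting point $M(0)$ is the same for all $M$, so $\Sigma_\rho$ is connected. The matrix $M(0)$ is invertible if $\rho$ is zero or small. Then $\det M(s)$ has finitely many zeros, and $M$ is a limit of invertible elements.
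\end{proof}

The first estimate of the next lemma is of the kind used in \cite{LLLM,LLP}. Write $u^x$ for the solution of \eqref{eq} with $u(0)=x$, write $\E_j$ for expectation given $r(0)=j$, and put
\[
\eta(\omega_k,x)=\Psi(\omega_k,x)-M_kx .
\]

\begin{lem}\label{Lest}
Suppose $(A_1)$ and $(A_2)$ hold. For $\rho=0$ and for each sufficiently small $\rho>0$, there are $C>0$ and $\theta\in(0,1)$ such that, for all $x,y\in\R^n$, $j\in S$ and $k\ge0$,
\[
\E_j|u^x(k\tau)-u^y(k\tau)|^2\le C\theta^k|x-y|^2,\qquad
\E_j|\Pi_{k,0}x|^2\le C\theta^k|x|^2,\qquad
\E_j|\eta(\omega_1,x)|^2\le C .
\]
\end{lem}

\begin{proof}
Let $z=u^x-u^y$. For $t\in[k\rho,(k+1)\rho]$, the Lipschitz property and Gronwall's inequality give $\E_j|z(t)-z(k\rho)|^2\le C_1\rho\,\E_j|z(k\rho)|^2$, with $C_1$ independent of $\rho\le1$. If $4C_1\rho\le1$, it follows that
\[
\E_j|z(t)-z(k\rho)|^2\le4C_1\rho\,\E_j|z(t)|^2 .
\]
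It\^o's formula and $(A_2)$ now give, also for $\rho=0$,
\[
\frac d{dt}\E_j\big[z(t)^\top Q_{r(t)}z(t)\big]\le(-\beta+C_2\sqrt\rho)\,\E_j|z(t)|^2 ,
\]
with $C_2$ independent of $\rho$. This proves the first estimate.

The difference between $u^x$ and the solution of the linear part solves a linear equation with zero initial value and bounded forcing terms. Hence $\sup_x\E_j|u^x(k\tau)-\Pi_{k,0}x|^2<\infty$ for each $k$. The case $k=1$ is the third estimate. For the second, apply the first to the pair $(sx,0)$, divide by $s^2$, and let $s\to\infty$.
\end{proof}

Fix $\rho^*>0$ such that both lemmas hold for $0\le\rho\le\rho^*$. Let $R$, $K$, $T$ and $L$ be the objects that Theorems \ref{Tfl} and \ref{Tid} attach to the linear part. They depend on $\rho$.

\begin{thm}\label{Tcl}
Suppose $(A_1)$ and $(A_2)$ hold and $0\le\rho\le\rho^*$.

(i) The set of all evolution systems of measures of \eqref{eq} is affinely isomorphic to $\mathcal P(R/K)$. In particular, the extremal ones are indexed by the orbits $Kc$, $c\in R$.

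(ii) Let $c$ be a random vector in $R$, independent of $(\omega,L)$. The evolution system attached to the law of $Kc$ is realized by a solution $u$ on $\R$ with
\[
\sup_{k\in\Z}\E\,|u(k\tau)-L_kT^kc|^2<\infty .
\]

(iii) The system attached to $c=0$ is $\rho$-periodic if $\rho>0$, and constant if $\rho=0$. For no other evolution system is the family $\{\mu_t\}_{t\le0}$ tight.
\end{thm}

\begin{proof}
We construct mutually inverse maps between the solutions of \eqref{rec} and those of \eqref{lin}. Let $\|\cdot\|_2$ be the $L^2$ norm. By conditioning on the past, Lemma \ref{Lest} also applies to adapted random initial values.

Given a solution $X$ of \eqref{rec}, put
\[
Y_k=X_k-\sum_{l\le k}\Pi_{k,l}\,\eta(\omega_l,X_{l-1}).
\]
The $l$th term has $L^2$ norm at most $C\theta^{(k-l)/2}$. So the series converges almost surely, $Y$ is a solution of \eqref{lin} adapted to $\G^X$, and
\begin{equation}\label{close}
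\sup_k\|X_k-Y_k\|_2\le C_0:=C/(1-\sqrt\theta).
\end{equation}

Given a solution $Y$ of \eqref{lin}, let $X^{(l)}_k$, $k\ge l$, follow \eqref{rec} from $X_l^{(l)}=Y_l$. Then
\[
X_k^{(l)}-Y_k=\sum_{l<i\le k}\Pi_{k,i}\,\eta(\omega_i,X^{(l)}_{i-1}),
\]
so $\|X_k^{(l)}-Y_k\|_2\le C_0$. Also $X_l^{(l-1)}-X_l^{(l)}=\eta(\omega_l,Y_{l-1})$, so
\[
\|X_k^{(l-1)}-X_k^{(l)}\|_2\le C\theta^{(k-l)/2}.
\]
Hence $X_k^{(l)}$ converges almost surely as $l\to-\infty$ to some $X_k$, and $\|X_k^{(l)}-X_k\|_2\to0$. The first estimate of Lemma \ref{Lest} lets us pass to the limit in the recursion. So $X$ is a solution of \eqref{rec} adapted to $\G^Y$, and it satisfies \eqref{close}.

Composing the two constructions, in either order, gives a solution that is adapted to the filtration of the original one and stays within $L^2$ distance $2C_0$ of it. By Lemma \ref{Lest}, their distance at time $k$ is at most $2C_0(C\theta^{k-l})^{1/2}$ for every $l\le k$. So they coincide. Both constructions are almost sure limits of fixed Borel functions of the paths, so they act affinely on laws. Now (i) and (ii) follow from Theorems \ref{Tfl} and \ref{Tid}.

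If the laws of $X_k$, $k\le0$, are tight, then by \eqref{close} so are those of $Y_k$. Then $Y_k=\Pi_{k,l}Y_l\to0$ in probability as $l\to-\infty$, and $c=0$. Conversely, for $c=0$ the sequence $X$ is bounded in $L^2$. Its shift by one step is then tight as well, so this evolution system is $\tau$-periodic. If $\rho=0$, its shift by any real time is again a $\tau$-periodic evolution system, and hence is the same one. This proves (iii).
\end{proof}

\begin{thm}\label{Tun}
Suppose $(A_1)$ and $(A_2)$ hold and $0\le\rho\le\rho^*$. Then \eqref{eq} has either exactly one evolution system of measures or a continuum of extremal ones.

(i) The second case occurs if and only if there are $\Sigma_\rho$-invariant subspaces $U\subsetneq U'$ and a real $\lambda>\gamma(U)$ such that $U'/U$ is $\lambda$-conformal.

(ii) For $\rho=0$, it occurs if and only if there are subspaces $U\subsetneq U'$ invariant under all $B_j$ and $G_{jl}$, an inner product on $U'/U$, and $\alpha\in\R$ with two properties. All $B_j-\alpha I$ and all $G_{jl}$ are skew-symmetric on $U'/U$, and the top Lyapunov exponent per unit time of the linear part on $U$ is strictly less than $\alpha$.
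\end{thm}

\begin{proof}
If $R\ne\{0\}$, the compact group $K$ has a continuum of orbits in $R$. So the dichotomy and (i) follow from Theorem \ref{Tcl} and Corollary \ref{Cun}.

The condition in (ii) implies that in (i), with $\lambda=\alpha\tau$. Conversely, assume the condition in (i) with $\rho=0$. For small $w$, the matrix $Y=\tau B_j+\sum_lw_lG_{jl}$ has norm less than $\log2$. So $Y$ is the sum of the logarithmic series of $e^Y\in\Sigma_0$, and it preserves $U$ and $U'$. On $U'/U$ the map $e^{-\lambda}e^Y$ is orthogonal. Hence $Y$ is normal there, and its eigenvalues have real part $\lambda$. That is, $Y-\lambda I$ is skew-symmetric. Varying $w$ gives (ii) with $\alpha=\lambda/\tau$.
\end{proof}

\begin{rem}
For $0<\rho\le\rho^*$, uniqueness therefore holds if no number is the modulus of an eigenvalue of each of the $N$ matrices $e^{\rho\widetilde F_j}+\int_0^\rho e^{s\widetilde F_j}ds\,A_j$. For $\rho=0$, it holds if no number is the real part of an eigenvalue of every $B_j$, or if some $G_{jl}$ has no eigenvalue on the imaginary axis.

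The group $K$ need not be trivial. Take $\rho=0$, $G_{jl}=0$ and $B_j=\left(\begin{smallmatrix}-1&-b_j\\b_j&-1\end{smallmatrix}\right)$ with $b_1\neq b_2$. Then $R=\R^2$ and $K=SO(2)$, so the extremal evolution systems form a half-line.
\end{rem}

\begin{cor}\label{Csc}
Suppose $(A_1)$ and $(A_2)$ hold and $n=1$. For $\rho=0$, uniqueness fails if and only if all $G_{jl}$ vanish and $F_j+A_j$ does not depend on $j$. For $0<\rho\le\rho^*$, it fails if and only if all $G_{jl}$ vanish and neither $F_j$ nor $A_j$ depends on $j$.
\end{cor}

\begin{proof}
The first claim is Theorem \ref{Tun}(ii). Let $\rho>0$. The set $\Sigma_\rho$ is connected and contains a nonzero number. So by Theorem \ref{Tun}(i), uniqueness fails exactly when $\Sigma_\rho$ is a single point. This is clearly the case under the stated conditions.

Conversely, suppose $\Sigma_\rho$ is a point. A leftmost factor with $t_i=0$ in \eqref{Sig} multiplies it by $e^{wG_{jl}}$, so all $G_{jl}$ vanish. Use state $i$ for time $\rho-t$ and then state $j$ for time $t$. The resulting element $M(t)$ of $\Sigma_\rho$ satisfies
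\begin{align*}
M(t)&=1+B_j\int_0^te^{F_js}ds+e^{F_jt}B_i\int_0^{\rho-t}e^{F_is}ds,\\
e^{-F_jt}M'(t)&=B_j-B_i+(F_j-F_i)B_i\int_0^{\rho-t}e^{F_is}ds .
\end{align*}
Since $M'\equiv0$, we get $B_i=B_j$ and $(F_j-F_i)B_i=0$. If $B_i=0$, then $\Sigma_\rho=\{1\}$, contrary to Lemma \ref{Lest}. Hence $F_i=F_j$ and $A_i=A_j$.
\end{proof}

We finish with two examples that satisfy $(A_1)$, and $(A_2)$ with $Q_j=I$. In both, $N=2$ and $r_{12}=r_{21}$.

\begin{exa}[Sampling restores uniqueness]
Let $n=m=1$, $h(j,x)=jx$, $A_j=-j-1$ and $\sigma=1$. For $\rho=0$ the equation is $du=-u\,dt+dW$, which has a line of extremal evolution systems. By Corollary \ref{Csc}, for every $0<\rho\le\rho^*$ there is exactly one evolution system. It converges to the invariant measure as $\rho\to0$ \cite[Theorem 4.9]{LLP}. So the limit theorem \cite[Theorem 3.1]{LLP} has no converse: none of the other evolution systems of the limiting equation is a limit of evolution systems of the sampled equations.
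\end{exa}

\begin{exa}[Sampling destroys uniqueness]
Let $n=m=2$, $\sigma=I$, $a_1=1$, $a_2=3$, and
\[
h(j,x)=\begin{pmatrix}0&1\\0&-2\end{pmatrix}x,\qquad
A_j=\begin{pmatrix}-a_j&0\\0&0\end{pmatrix}.
\]
First let $\rho=0$. The only line invariant under both $B_1$ and $B_2$ is $\R e_1$. In Theorem \ref{Tun}(ii), the choice $U=\{0\}$ forces $e_1\in U'$ and $\alpha=-a_1=-a_2$, which is impossible. The choice $U=\R e_1$ forces $\alpha=-2$. But the exponent on $U$ is $-(a_1+a_2)/2=-2$, so the strict inequality fails. Thus the invariant measure is the only evolution system.

Now let $0<\rho<\min\{\rho^*,\frac13\}$. The line $U=\R e_1$ is $\Sigma_\rho$-invariant, and $\Sigma_\rho$ acts on $\R^2/U$ as the scalar $e^{-2\rho}$. Since $\log(1-x)<-x$ on $(0,1)$,
\[
\gamma(U)=\E\log\Big(1-\int_0^\rho a_{r(s)}\,ds\Big)<-2\rho .
\]
By Theorem \ref{Tun}(i), there is a continuum of extremal evolution systems for every such $\rho$.
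\end{exa}

\end{document}
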